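\documentclass[10pt, twocolumn]{article}

\usepackage[a4paper,margin=0.75in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\bm}{\boldsymbol}
\DeclareMathOperator{\Null}{Null}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par}

\title{A Counting Proof of the Relation between Infinitesimal Angle and
Bearing Rigidity in Non-degenerate Multi-Robot Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the relation between angle rigidity and bearing rigidity
for directed sensing graphs and body-frame measurements.
Presenza, Colombo, Mas and Giribet proved that a non-degenerate framework of
two or more robots at distinct positions is infinitesimally bearing rigid in
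$\mathrm{SE}(d)$ exactly when it is infinitesimally angle rigid and every
robot measures at least $d-1$ independent bearings.
Both of their proofs solve for angular velocities that turn an
angle-preserving motion into a bearing-preserving one.
We give a simpler proof, valid for every $d \geq 2$, that replaces this
construction by a dimension count.
Once the angles are held fixed, freezing the bearings of a robot one at a time
removes at most $(d-1) + \dots + 1$ degrees of freedom, which is the number
that its orientation contributes.
The argument relies on the product rule and the rank--nullity theorem, and it
yields both implications at once.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A team of robots equipped with cameras can localize itself from the directions
in which its members see one another.
\textit{Bearing-based} methods use these directions as they are measured, in
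each robot's own frame, so their unknowns include the orientations.
\textit{Angle-based} methods keep only the angles between the directions,
which depend on the positions alone.
For either kind of data, \textit{rigidity theory} asks whether the
measurements determine the unknowns up to a similarity transformation.

The theory of bearings expressed in a common frame is surveyed in
\cite{Zhao2019}, and body-frame bearings on directed graphs are treated in
\cite{Zelazo2014,Michieletto2021}.
For undirected graphs in the plane, infinitesimal rigidity with common-frame
bearings is equivalent to its counterpart with angles \cite{Jing2019} and with
signed angles \cite{Huang2025}.
Later work has addressed global rigidity in the plane \cite{Huang2026} and has
compared the ranks of the bearing and dihedral-angle rigidity matrices in
$\mathbb{R}^3$ \cite{Wan2026}.
In these comparisons, however, the bearings involve no unknown orientations.

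Presenza, Colombo, Mas and Giribet \cite[Theorem 1]{Presenza2026a} settled the
directed, body-frame case for $d \in \{2,3\}$.
They showed that, for non-degenerate frameworks, infinitesimal bearing
rigidity amounts to infinitesimal angle rigidity together with at least $d-1$
independent bearings per robot.
The main task in their proof is to \textit{lift} a motion: given linear
velocities that preserve the angles, to find angular velocities for which the
body-frame bearings are preserved too.
This is carried out in $\mathbb{R}^3$ through a solvability lemma for two
cross-product equations, the Binet--Cauchy identity, and a propagation step
for the remaining neighbors.

More recently, in a revised version of that paper
\cite[Theorem 1]{Presenza2026b}, the same authors extended the theorem to all
$d \geq 2$ with a shorter proof, the simplest earlier one that we know of.
It still builds the lift.
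A candidate is formed from the Moore--Penrose inverse of each robot's matrix
of bearings and is verified separately for full row rank and full column rank.
It is then corrected with an orthogonal projector, and the result is shown to
be skew-symmetric and to remain a solution.
The converse implication has its own argument.

Our contribution is a proof of the same theorem, under the same hypotheses and
for all $d \geq 2$, in which no lift is constructed.
When a non-degenerate framework has at least $d-1$ independent bearings per
robot, we show by counting constraints that the null spaces of its two
rigidity matrices have equal dimension.
The proof needs no auxiliary lemma, matrix inverse, or solution formula.

The theorem and its extension to arbitrary $d$ belong to
\cite{Presenza2026a,Presenza2026b}, and so does the elementary observation on
robots rotating in place with which our proof begins.
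The counting device is classical.
It is the usual way of finding the dimension of the orthogonal group, by
choosing one column after another, and it resembles the vertex-addition
arguments for bar-joint frameworks \cite{Tay1985}.
What we add is its use in place of the lifting step.

Section \ref{sec:preliminaries} fixes the notation and recalls the two notions
of rigidity.
Section \ref{sec:equivalence} contains the theorem and its proof, and Section
\ref{sec:conclusions} closes with a summary and an open direction.

\section{Preliminaries and Notation}
\label{sec:preliminaries}

We follow the definitions of \cite{Presenza2026a}, writing angular velocities
as matrices as in \cite{Presenza2026b}.
Fix $d \geq 2$, and let $\mathfrak{so}(d)$ be the space of skew-symmetric
$d \times d$ matrices. Its dimension is
\begin{equation*}
    d' \coloneqq \tbinom{d}{2} = (d-1) + (d-2) + \dots + 1.
\end{equation*}

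A \textit{framework} $(\mathcal G, (\bm p, \bm R))$ in $\mathrm{SE}(d)$
consists of a loopless directed graph $\mathcal G = (\mathcal V, \mathcal E)$
on $\mathcal V = \{1, \dots, N\}$, positions $p_i \in \mathbb{R}^d$, and
orientations $R_i \in \mathrm{SO}(d)$.
We always take $N \geq 2$ and pairwise distinct positions.\footnote{The
condition $N \geq 2$ is implicit in \cite{Presenza2026a} and explicit in
\cite{Presenza2026b}. A lone robot has only trivial motions and no bearings.}
Robot $i$ observes the robots in
$\mathcal O_i \coloneqq \{j : (i,j) \in \mathcal E\}$.
For $j \in \mathcal O_i$, the bearing in the common frame and in the body
frame are the unit vectors
\begin{equation*}
    \beta_{ij} \coloneqq \frac{p_j - p_i}{d_{ij}}, \qquad
    \beta^i_{ij} \coloneqq R_i^\top \beta_{ij},
\end{equation*}
where $d_{ij} \coloneqq \|p_j - p_i\|$.
We also set
$\mathcal B_i \coloneqq \operatorname{span}\{\beta_{ij} : j \in \mathcal O_i\}$
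and $P_{ij} \coloneqq \bm I_d - \beta_{ij}\beta_{ij}^\top$.

A \textit{motion} is a pair
$(\bm v, \bm \Omega) \in \mathbb{R}^{dN} \times \mathfrak{so}(d)^N$, which
prescribes $\dot p_i = v_i$ and $\dot R_i = \Omega_i R_i$.
Dots denote derivatives along a motion at the given poses, so every dotted
quantity is a linear function of $(\bm v, \bm \Omega)$.

\subsection{Bearing Rigidity}

The \textit{bearing rigidity matrix} $B$ represents the linear map that sends
a motion to the rates
\begin{equation}
    \dot\beta^i_{ij} = R_i^\top \Big( \frac{P_{ij}}{d_{ij}} (v_j - v_i)
    - \Omega_i \beta_{ij} \Big), \quad (i,j) \in \mathcal E.
    \label{eq:bearing}
\end{equation}
The space $\mathcal T_b$ of \textit{trivial} motions consists of the
infinitesimal similarities
\begin{equation}
    v_i = \kappa p_i + \Lambda p_i + u, \quad \Omega_i = \Lambda
    \quad \text{for all } i \in \mathcal V,
    \label{eq:trivial}
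\end{equation}
with $\kappa \in \mathbb{R}$, $\Lambda \in \mathfrak{so}(d)$ and
$u \in \mathbb{R}^d$.
Since $P_{ij}(\kappa \bm I_d + \Lambda)\beta_{ij} = \Lambda \beta_{ij}$, we
have $\mathcal T_b \subseteq \Null B$.

\begin{definition}
    The framework is infinitesimally bearing rigid (IBR) when
    $\Null B = \mathcal T_b$.
\end{definition}

\subsection{Angle Rigidity}

For each pair of distinct $j, k \in \mathcal O_i$, robot $i$ measures the
cosine
\begin{equation*}
    \alpha_{ijk} \coloneqq \beta_{ij}^\top \beta_{ik}
    = (\beta^i_{ij})^\top \beta^i_{ik}.
\end{equation*}
By the first expression, $\dot\alpha_{ijk}$ depends on $\bm v$ alone.
The \textit{angle rigidity matrix} $A$ sends $\bm v \in \mathbb{R}^{dN}$ to
the list of all these rates.
By the second expression and the product rule, every motion satisfies
\begin{equation}
    \dot\alpha_{ijk} = (\beta^i_{ij})^\top \dot\beta^i_{ik}
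    + (\beta^i_{ik})^\top \dot\beta^i_{ij}.
    \label{eq:angle}
\end{equation}
Let $\mathcal T_a$ be the space of vectors $\bm v$ of the form
\eqref{eq:trivial}, and write $\pi(\bm v, \bm \Omega) \coloneqq \bm v$.
This definition and \eqref{eq:angle} give
\begin{equation}
    \pi(\mathcal T_b) = \mathcal T_a, \qquad
    \pi(\Null B) \subseteq \Null A.
    \label{eq:projection}
\end{equation}
In particular, $\mathcal T_a \subseteq \Null A$.

\begin{definition}
    The framework is infinitesimally angle rigid (IAR) when
    $\Null A = \mathcal T_a$.
\end{definition}

\section{Equivalence between Angle and Bearing Rigidity}
\label{sec:equivalence}

This section proves the theorem of Presenza et al. We first recall the
configurations that it excludes.

\begin{definition}[\cite{Presenza2026a}]
    The framework is non-degenerate when $\mathcal B_i = \mathbb{R}^d$ for
    every robot $i$ with $|\mathcal O_i| \geq d$. Otherwise it is degenerate.
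\end{definition}

To see why degeneracy matters, consider a robot in the plane that observes
just two others, both on one line through it.
The cosine that it measures is $\pm 1$, an extreme value, so its rate vanishes
along every motion, even one that turns the two bearings relative to each
other.
Almost every configuration is non-degenerate \cite{Presenza2026a}, although we
do not use this fact.

\begin{theorem}[\cite{Presenza2026a,Presenza2026b}]
    Let $d \geq 2$, and consider a non-degenerate framework in
    $\mathrm{SE}(d)$ with $N \geq 2$ robots at distinct positions.
    It is IBR if and only if it is IAR and $\dim \mathcal B_i \geq d-1$ for
    every $i \in \mathcal V$.
    \label{thm:main}
\end{theorem}
\begin{proof}
    \emph{Rotations in place:}
    By \eqref{eq:bearing}, a motion $(\bm 0, \bm \Omega)$ lies in $\Null B$
    exactly when each $\Omega_i$ vanishes on $\mathcal B_i$.
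    In an orthonormal basis extending one of $\mathcal B_i$, such an
    $\Omega_i$ is an arbitrary skew-symmetric block of order
    $d - \dim \mathcal B_i$ bordered by zeros.
    It can therefore be nonzero exactly when $\dim \mathcal B_i \leq d-2$.
    If this occurs for some $i$, then turning robot $i$ alone gives a motion
    in $\Null B$ that is not trivial, as $N \geq 2$, and both sides of the
    equivalence are false.

    Assume from now on that $\dim \mathcal B_i \geq d-1$ for all $i$.
    Then $\pi$ is injective on $\Null B$, and \eqref{eq:projection} gives
    \begin{equation}
        \dim \mathcal T_b = \dim \mathcal T_a, \quad
        \dim \Null B \leq \dim \Null A.
        \label{eq:upper}
    \end{equation}

    \emph{Counting:}
    Start from the space of angle-preserving motions,
    $\mathcal W \coloneqq \Null A \times \mathfrak{so}(d)^N$, and cut it down
    to $\Null B$ by imposing the conditions $\dot\beta^i_{ij} = 0$ one at a
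    time, robot by robot.
    List the body-frame bearings of robot $i$ as $b_1, \dots, b_m$, beginning
    with a basis of their span.
    For $1 \leq k \leq m$,
    \begin{equation}
        \dim \operatorname{span}\{b_1, \dots, b_k\} = \min(k, d).
        \label{eq:span}
    \end{equation}
    This holds for $k < d$ because $\dim \mathcal B_i \geq d-1$, and for
    $k \geq d$ by non-degeneracy.

    Once $\dot b_1 = \dots = \dot b_{k-1} = 0$ has been imposed, $\dot b_k$ is
    orthogonal to $b_1, \dots, b_{k-1}$ by \eqref{eq:angle}, since the angle
    rates vanish on $\mathcal W$.
    It is also orthogonal to $b_k$, whose length is constant.
    Hence, on the remaining motions, the linear map
    $(\bm v, \bm \Omega) \mapsto \dot b_k$ has rank at most $d - \min(k,d)$,
    and imposing $\dot b_k = 0$ lowers the dimension by at most that amount.
    Summing over $k$, each robot lowers it by at most
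    $(d-1) + \dots + 1 = d'$. Therefore,
    \begin{equation}
        \dim \Null B \geq \dim \mathcal W - N d' = \dim \Null A.
        \label{eq:lower}
    \end{equation}

    By \eqref{eq:upper} and \eqref{eq:lower}, the codimension of
    $\mathcal T_b$ in $\Null B$ equals that of $\mathcal T_a$ in $\Null A$.
    Thus the framework is IBR if and only if it is IAR.
\end{proof}

\begin{remark}
    For $d = 3$, the count says that the first bearing of a robot can move in
    two directions, the second can only revolve about the first, and the
    others cannot move at all.
    These $2 + 1$ freedoms match the three of the robot's orientation.
\end{remark}

\begin{remark}
    Suppose that the framework is non-degenerate and that
    $\dim \mathcal B_i \geq d-1$ for all $i$.
    The proof shows that $\pi : \Null B \to \Null A$ is bijective, so the lift
    constructed in \cite{Presenza2026a,Presenza2026b} exists and is unique,
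    though we obtain no formula for it.
    Moreover, a trivial motion determines $\Lambda$, $\kappa$ and $u$ in
    \eqref{eq:trivial}, so $\dim \mathcal T_a = \dim \mathcal T_b = d + d' + 1$.
    The rank versions of the two definitions given in \cite{Presenza2026a}
    thus lead to the same theorem.
\end{remark}

\begin{remark}
    Non-degeneracy was used only in \eqref{eq:span}, for $k \geq d$.
    Drop it, but keep $\dim \mathcal B_i \geq d-1$ for all $i$.
    At a robot with $\dim \mathcal B_i = d-1$, each bearing $b_k$ with
    $k \geq d$ then lowers the dimension by at most one.
    The same count gives
    \begin{equation*}
        0 \leq \dim \Null A - \dim \Null B \leq \delta,
    \end{equation*}
    where $\delta$ is the sum of $|\mathcal O_i| - d + 1$ over these robots.
    In particular, a degenerate IBR framework has at most $\delta$ independent
    angle-preserving velocities modulo $\mathcal T_a$.
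    \label{rem:degenerate}
\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclusions}

We gave a counting proof of the theorem of Presenza et al.\ that relates
infinitesimal angle and bearing rigidity for non-degenerate frameworks, in
every dimension $d \geq 2$.
When each robot has at least $d-1$ independent bearings, passing from angles
to body-frame bearings adds $d'$ unknowns and at most $d'$ independent
constraints per robot, and no robot can rotate in place without changing its
bearings.
These two facts force the null spaces of the rigidity matrices to have the
same dimension.

For degenerate frameworks with at least $d-1$ independent bearings per robot,
Remark \ref{rem:degenerate} bounds the gap between the two dimensions but does
not determine it.
A natural next step is to describe this gap in terms of the sensing graph and
of the robots whose bearings lie in a hyperplane.

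\end{document}
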